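# Sharp burn-in and error exponent for randomized block conjugate gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huber, Lin and Zaid showed that block conjugate gradient, augmented with $\ell$ Gaussian vectors, converges after a burn-in period as though the $r$ largest eigenvalues of a $d\times d$ positive definite matrix had been removed. We determine how short this period can be when the remaining condition number is at most $\kappa$, where $\kappa\ge2$. Up to a prefactor polynomial in the number $t$ of matrix-loads, the method attains the Chebyshev rate after $r/\ell+c_\kappa\log(d/\ell)$ loads, with no assumption on eigenvalue gaps. Here $c_\kappa$ is explicit and tends to $1/(2\pi)$ as $\kappa\to\infty$. No adaptive randomized algorithm with the same block size can reduce either coefficient. More generally, when $\ell\ge t$, $r\ge t+3$ and $d/\ell\gtrsim\kappa t^5$, we identify the optimal worst-case error after $t$ loads up to factors polynomial in $t$.

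## 1. Introduction

Consider a linear system

$$Ax=b,\qquad \lambda_{r+1}/\lambda_d\le\kappa, \tag{1.1}$$

where $b\ne0$ and $A\in\mathbb R^{d\times d}$ is symmetric positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The top $r$ eigenvalues are unrestricted, and we call them outliers. Such spectra are typical of ridge regression, where the regularization parameter flattens the tail. We measure the quality of an approximate solution by

$$\operatorname{err}(x):=\|A^{-1}b-x\|_A\,/\,\|A^{-1}b\|_A .$$

### 1.1. Augmented block-CG and its burn-in

Let $\Omega\in\mathbb R^{d\times\ell}$ be Gaussian. The *augmented block-CG iterate* $\mathsf{bcg}_t$ minimizes $\operatorname{err}$ over $\mathcal K_t(A,[b\ \Omega])$, where $\mathcal K_t(A,Y):=\operatorname{range}[Y\ AY\cdots A^{t-1}Y]$. Chen, Huber, Lin and Zaid [7, §4] proved that, with probability at least $1-\delta$,

$$\operatorname{err}(\mathsf{bcg}_t)\le2\exp\Big(-\frac{t-s}{3\sqrt\kappa}\Big),\qquad s=O\Big(\frac r\ell\log\frac1\Delta+\log\frac d\delta\Big), \tag{1.2}$$

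where $\Delta$ is a relative gap between leading eigenvalues. The burn-in $s$ is inherited from bounds for low-rank approximation. It is not clear how much of it a linear solver needs, since the classical bounds for CG involve neither gaps nor the dimension.

The answer is governed by one function. For $n>0$ and $L\ge0$ define

$$\Phi(n,L):=\frac{2n}{\pi}\int_{L/n}^\infty\arctan\Big(\frac1{\sqrt{\kappa-1}\,\cosh(y/2)}\Big)\,dy, \tag{1.3}$$

and put $\Phi(n,L):=0$ for $n\le0$. Suppose $\kappa\ge2$, $\ell\ge t$, $r\ge t+3$ and $d/\ell\gtrsim\kappa t^5$. We show that the best worst-case error achievable with $t$ block products of width $\ell+1$ is

$$\exp\Big(-\Phi\big(t-\tfrac r\ell,\ \tfrac12\log\tfrac d\ell\big)\Big)$$

up to factors polynomial in $t$, and that augmented block-CG achieves it. For large $t$ this curve approaches $\rho^{\,t-s}$, where

$$\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s=\frac r\ell+c_\kappa\log\frac d\ell,\qquad c_\kappa:=\frac1{2\pi}\,\frac{\arcsin(\kappa^{-1/2})}{\operatorname{artanh}(\kappa^{-1/2})}. \tag{1.4}$$

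### 1.2. Computational model

A *matrix-load of width $m$* returns $AY$ for a chosen $Y\in\mathbb R^{d\times m}$. An algorithm knows $b,d,r,\kappa$ and sees $A$ only through matrix-loads. Its queries and output may be arbitrary measurable functions of earlier answers and of its own randomness. Arithmetic is exact and free. The iterate $\mathsf{bcg}_t$ can be computed with $t$ loads of width $\ell+1$.

### 1.3. Notation

Throughout, $\kappa\ge2$, $a:=1/\kappa$, $1\le\ell\le d$, $0\le r<d$ and $t\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A Gaussian matrix has independent standard normal entries. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^{\mathsf T}Ax$, $y_+=\max\{y,0\}$, and $e_1$ for the first coordinate vector.

### 1.4. Organization

Section 2 collects tools from approximation theory, and Section 3 states the results. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 compares them with earlier work.

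## 2. Background

The three lemmas of this section use classical techniques. Their proofs are in Appendix A.

### 2.1. The Green's function

For $\tau\ge1$ and $x\in\mathbb C$, define $v=v_\tau(x)$ by

$$x=\frac{\tau+a}2+\frac{\tau-a}4\Big(v+\frac1v\Big),\qquad 0<|v|\le1 .$$

The map $v_\tau$ takes $\mathbb C\setminus[a,\tau]$ conformally onto the punctured unit disk, and $|v_\tau|=1$ on $[a,\tau]$. Put $w:=v_1$. Then $g:=-\log|w|$ is the Green's function of $[a,1]$. The definition gives

$$x-a=\frac{(1-a)(1+w)^2}{4w},\qquad |x|\le\frac1{|w|}\le9(|x|+1),\qquad 0<w(x)\le v_\tau(x)\ \text{ for }x\ge\tau. \tag{2.1}$$

The Chebyshev polynomials of $[a,1]$ are $T_n(x):=(w^n+w^{-n})/2$.

Let $\xi$ be a standard Cauchy variable and $X:=a(1+\xi^2)$. The law of $X$ is the harmonic measure of the half-line $[a,\infty)$ seen from $0$.

**Lemma 2.1.** *We have $\Phi(n,L)=\mathbb E\,(n\,g(X)-L)_+$. Moreover:*

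1. *$\Phi$ is nondecreasing and $2$-Lipschitz in $n$, and nonincreasing and $\kappa^{-1/2}$-Lipschitz in $L$.*
2. *For $n>0$, $\;0\le\Phi(n,L)-(n-2c_\kappa L)\log(1/\rho)\le L^3/n^2$.*
3. *For $n>0$, $\;n\,e^{-L/(2n)}\le\sqrt{\kappa-1}\;\Phi(n,L)\le3n\,e^{-L/(2n)}$.*

### 2.2. A weighted Chebyshev problem

The next lemma says that, up to constants, $e^\Phi$ is the largest value at $0$ of a polynomial dominated by a certain weight on the half-line.

**Lemma 2.2.** *Let $n\ge1$ be an integer, $L\ge0$, and $W(x):=\exp\big((n\,g(x)-L)_+\big)$.*

1. *There is a real polynomial $P$ of degree at most $n$ with $|P|\le\sqrt2\,W$ on $[a,\infty)$ and $P(0)\ge e^{\Phi(n,L)}/4$.*
2. *There are points $x_1,\dots,x_{n+2}\ge a$ and reals $\gamma_i$ with $\sum_i|\gamma_i|\le2e^{\Phi(n,L)}$ such that every real polynomial $p$ of degree at most $n$ satisfies*
$$p(0)=\sum_i\gamma_i\,p(x_i)/W(x_i).$$

### 2.3. Polynomial parts

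We will construct analytic functions and then replace them by polynomials, using the Faber projection.

**Lemma 2.3.** *Let $\tau\ge1$, $v=v_\tau$ and $\eta=e^{-1/t}$. Let $\zeta_\theta$ be the point with $v(\zeta_\theta)=\eta e^{i\theta}$. Suppose the scalar or vector function $F$ is analytic on $\mathbb C\setminus[a,\tau]$, real at real points, and $O(|x|^{t-1})$ at infinity. Then there is a real polynomial $[F]$ of degree at most $t-1$ such that, for real $x$,*

$$[F](x)=F(x)\,\mathbf 1\{|v(x)|\le\eta^2\}+\frac1{2\pi}\int_0^{2\pi}K(x,\theta)F(\zeta_\theta)\,d\theta .$$

*The scalar kernel $K$ does not depend on $F$ and satisfies $|K(x,\theta)|\le Ct\,|v(x)|$.*

## 3. Main results

Our first result applies to all algorithms in the model of Section 1.2.

**Theorem 3.1 (lower bound).** *There is an absolute constant $C_*$ with the following property. Suppose $r\ge t+3$ and $d\ge C_*\kappa t^5\ell$, and set*

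$$k:=\min\Big\{t,\Big\lfloor\frac{r-t-3}{\ell+1}\Big\rfloor\Big\},\qquad L':=\frac12\log\frac d{C_*\kappa t^5\ell}.$$

*For every algorithm that uses $t$ loads of width $\ell+1$, there is a system (1.1) on which its output $\hat x$ satisfies*

$$\operatorname{err}(\hat x)>\tfrac16\exp\big(-\Phi(t-k+1,L')\big)$$

*with probability at least $2/3$.*

Our second result is a guarantee for augmented block-CG. The outliers may be clustered or repeated.

**Theorem 3.2 (upper bound).** *For every system (1.1) and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{err}(\mathsf{bcg}_t)\le C\,t^{10}\delta^{-2}\exp\Big(-\Phi\big(t-\tfrac r\ell,\tfrac12\log\tfrac d\ell\big)\Big).$$

The intuition is as follows. Scale the bulk of the spectrum to $[a,1]$. A degree-$n$ correction built from $\Omega$ can act on an outlier $x$ with about $\sqrt{\ell/d}\;e^{n g(x)}$ times the error that it creates on the bulk. The residual polynomial applied to $b$ therefore only has to be small relative to the weight $W$ of Lemma 2.2. Separately, $r/\ell$ loads are spent resolving the outliers.

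Let $\mathcal E_t$ be the infimum of those $\varepsilon$ for which some algorithm with $t$ loads of width $\ell+1$ achieves $\operatorname{err}\le\varepsilon$, with probability at least $1/2$, on every system (1.1).

**Corollary 3.3 (optimal error).** *If $\ell\ge t$, $r\ge t+3$ and $d\ge C_*\kappa t^5\ell$, then*

$$c\,t^{-2}\le\mathcal E_t\cdot\exp\Big(\Phi\big(t-\tfrac r\ell,\tfrac12\log\tfrac d\ell\big)\Big)\le C\,t^{10}.$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound we apply Theorem 3.1. If $k=t$, the exponent there is at most $2$. Otherwise $r<(k+1)(\ell+1)+t+3$, so

$$r/\ell<k+1+(2t+3)/\ell\le k+6. \tag{3.1}$$

By Lemma 2.1(1), replacing $t-k+1$ by $t-r/\ell$ costs a constant factor. Replacing $L'$ by $\frac12\log(d/\ell)$ costs at most $(C_*\kappa t^5)^{1/(2\sqrt\kappa)}\le Ct^2$. ∎

We next read off the two ends of the curve.

**Corollary 3.4 (optimal burn-in).** *With $\rho$ and $s$ as in (1.4), on every system (1.1) we have*

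$$\operatorname{err}(\mathsf{bcg}_t)\le Ct^{10}\delta^{-2}\rho^{\,t-s}$$

*with probability at least $1-\delta$. Conversely, fix $\kappa$ and suppose that constants $K,c_1,c_2$ satisfy*

$$\mathcal E_t\le Kt^K\rho^{\,t-c_1r/\ell-c_2\log(d/\ell)}\quad\text{for all }d,\ell,r,t.$$

*Then $c_1\ge1$ and $c_2\ge c_\kappa$.*

*Proof.* The first claim follows from Theorem 3.2 and Lemma 2.1(2), and is trivial when $t\le r/\ell$.

For the converse, let $t\to\infty$ with $\ell=t$, $d=\ell\lceil e^{\sqrt t}\rceil$ and $t+3\le r\le t^2/2$. Corollary 3.3 and Lemma 2.1(2) give $\mathcal E_t\ge ct^{-2}\rho^{\,t-s}$. Taking $r=\lfloor t^2/2\rfloor$ forces $c_1\ge1$. Taking $r=t+3$ forces $c_2\ge c_\kappa$. ∎

**Corollary 3.5 (fixed accuracy).** *Fix $\kappa$ and $\varepsilon\in(0,1/7]$. Let $u:=\log(d/\ell)\to\infty$, with $\min\{\ell,r\}\ge2u$ and $r\le u\ell$. The least number of loads of width $\ell+1$ that gives $\operatorname{err}\le\varepsilon$ with probability at least $1/2$ on every system (1.1) is*

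$$\frac r\ell+\Big(\frac14+o(1)\Big)\frac{\log(d/\ell)}{\log\log(d/\ell)},$$

*both for augmented block-CG and for the best algorithm.*

*Proof.* Fix $\alpha>0$ and let $t=\lceil r/\ell+\alpha u/(4\log u)\rceil$.

If $\alpha>1$, Lemma 2.1(3) shows that the exponent in Theorem 3.2 is $u^{1-1/\alpha+o(1)}$. This dominates $\log t$, so the error bound tends to $0$.

If $\alpha<1$, Theorem 3.1 applies for large $u$, with $L'=(\frac12-o(1))u$. By (3.1) and Lemma 2.1(3), its exponent tends to $0$. The error then exceeds $1/7$ with probability at least $2/3$. ∎

**Remark 3.6.** The powers of $t$ have not been optimized. Corollary 3.3 determines $\log\mathcal E_t$ to leading order whenever $\Phi\gg\log t$. For $\ell<t$ both theorems remain valid, but the first inequality in (3.1) leaves a gap of $O(t/\ell)$ loads between them.

## 4. Lower bound

The hard instance has two kinds of outliers. A few carry part of the solution and hide behind a bulk of high multiplicity. These produce the function $\Phi$. The rest are extremely large, and each of them wastes one query.

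In this section $b=e_1$. Let $\mathcal N(d,r)$ be the set of symmetric $d\times d$ matrices $A\succeq aI$ with at most $r$ eigenvalues above $1$. These matrices satisfy (1.1).

A *schedule* $\mathbf m$ is a list of widths, one for each load. We call $(\mathbf m,d,r)$ *$(\varepsilon,\delta)$-hard* if there is a distribution on $\mathcal N(d,r)$ under which every algorithm with schedule $\mathbf m$ achieves $\operatorname{err}\le\varepsilon$ with probability at most $\delta$. By conditioning on an algorithm's randomness, it suffices to check deterministic algorithms.

### 4.1. Hidden outliers

We use the Krylov simulation argument of Chewi et al. [8], in the style of Shamir [16]. The version below keeps track of loads.

**Lemma 4.1.** *Fix a diagonal matrix $\Lambda$ and a vector $f\neq0$. Let $U$ be a uniformly random orthogonal matrix subject to $Uf=\|f\|e_1$. Run a deterministic algorithm with $n-1$ loads of width $m$ on $A=U\Lambda U^{\mathsf T}$. Then $U$ can be coupled with a Gaussian $G\in\mathbb R^{d\times nm}$ so that the output satisfies $U^{\mathsf T}\hat x\in\mathcal K_n(\Lambda,[f\ G])$.*

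*Proof.* We sample $U$ gradually. At each stage $U^{\mathsf T}$ is determined on a subspace $S$. Given the past, it is a uniformly random isometry from $S^\perp$ onto $(U^{\mathsf T}S)^\perp$. Initially $S=\operatorname{span}(e_1)$.

Within a load, first process the queries one at a time. If a query $x$ is not in $S$, the image under $U^{\mathsf T}$ of its normalized component in $S^\perp$ is uniform on the unit sphere of $(U^{\mathsf T}S)^\perp$. Realize this image as the normalized projection of the next unused column of $G$, and add $x$ to $S$.

Then produce the answers. For each query $x$, the vector $\Lambda U^{\mathsf T}x$ is now determined. Sample its image $Ax$ under $U$ with fresh randomness, and add $Ax$ to $S$.

Both steps preserve the conditional law. By induction, $U^{\mathsf T}S\subseteq\mathcal K_j(\Lambda,[f\ G])$ after the queries of load $j$, and $U^{\mathsf T}S\subseteq\mathcal K_{j+1}(\Lambda,[f\ G])$ after its answers. Finally, process $\hat x$ as a query of load $n$. ∎

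We also use two standard estimates [9, Theorem II.13]. A Gaussian $D\times M$ matrix has expected norm at most $\sqrt D+\sqrt M$. If $D\ge M$, its least singular value is below $\sqrt D-\sqrt M-y$ with probability at most $e^{-y^2/2}$.

**Proposition 4.2.** *Let $n,m\ge1$ and $d\ge C_0\kappa n^5m$, where $C_0=10^5$. Put $L:=\frac12\log\big(d/(C_0\kappa n^5m)\big)$. If $\mathbf m$ consists of $n-1$ loads of width $m$, then $(\mathbf m,d,n+2)$ is $(\frac15e^{-\Phi(n,L)},\frac14)$-hard.*

*Proof.* Take $W,x_i,\gamma_i$ from Lemma 2.2, and let $\alpha_i:=|\gamma_i|/\sum_j|\gamma_j|$. Let $\mu_1,\dots,\mu_n\in[a,1]$ be the zeros of $T_n$.

The first $n+2$ diagonal entries of $\Lambda$ are $x_1,\dots,x_{n+2}$. The others are copies of the $\mu_i$, each occurring at least $D:=\lfloor(d-n-2)/n\rfloor\ge d/(2n)$ times. Let $x^*$ have coordinates $\sqrt{\alpha_i/x_i}$ for $i\le n+2$ and zeros elsewhere, so that $\|x^*\|_\Lambda=1$.

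Apply Lemma 4.1 with $f=\Lambda x^*$. Relative error is invariant under rotation and scaling. It therefore suffices to bound the $\Lambda$-norm distance from $x^*$ to $\mathcal K_n(\Lambda,[f\ G])$ from below.

Write $\omega_j^{\mathsf T}$ for the rows of $G$. With probability at least $3/4$, both of the following hold:

- $\|\omega_i\|\le24\sqrt{nm}$ for all $i\le n+2$. By Markov's inequality for the norm of this submatrix, this fails with probability at most $1/8$.
- For every $i$, the rows belonging to $\mu_i$ form a matrix with least singular value at least $\sqrt D/2$. This fails with probability at most $ne^{-D/32}\le1/8$.

Assume these events, and let $x$ be any element of the Krylov space. Then

$$(x^*-x)_j=p(\Lambda_{jj})\,x^*_j-\omega_j^{\mathsf T}q(\Lambda_{jj}),$$

where $p(0)=1$, $\deg p\le n$, and $q$ is a vector polynomial of degree less than $n$. Put $\varepsilon:=\|x^*-x\|_\Lambda$.

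Since $x^*$ vanishes on the rows belonging to $\mu_i$, we have $\|q(\mu_i)\|\le2\varepsilon\sqrt{\kappa/D}$. By discrete orthogonality, each coefficient of $q$ in the basis $T_0,\dots,T_{n-1}$ has norm at most $2\max_i\|q(\mu_i)\|$. On $[a,\infty)$ we have $|T_j|\le e^{jg}$ and, by (2.1), $\sqrt{x_i}\le e^{g(x_i)}$. Hence, for $i\le n+2$,

$$\sqrt{x_i}\,|\omega_i^{\mathsf T}q(x_i)|\le96\,\varepsilon\,n\sqrt{\frac{\kappa nm}D}\;e^{n g(x_i)}\le\frac{\varepsilon\,W(x_i)}{\sqrt{n+2}} .$$

Let $\varepsilon_i:=\sqrt{x_i}\,|(x^*-x)_i|$, so that $\sum_i\varepsilon_i^2\le\varepsilon^2$. Because $W\ge1$,

$$\sqrt{\alpha_i}\,\frac{|p(x_i)|}{W(x_i)}\le\varepsilon_i+\frac\varepsilon{\sqrt{n+2}} .$$

Lemma 2.2(2) and the Cauchy–Schwarz inequality now give

$$1=p(0)\le2e^{\Phi(n,L)}\sum_i\sqrt{\alpha_i}\Big(\varepsilon_i+\frac\varepsilon{\sqrt{n+2}}\Big)\le4e^{\Phi(n,L)}\varepsilon .\qquad∎$$

### 4.2. Large outliers

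Separate lower bounds for the two parts of the burn-in would only give their maximum. The next lemma makes them add.

**Lemma 4.3.** *If $(\mathbf m,d,r)$ is $(\varepsilon,\delta)$-hard, then $((1,\mathbf m),d+1,r+1)$ is $(\varepsilon',\delta')$-hard for all $\varepsilon'<\varepsilon$ and $\delta'>\delta$.*

*Proof.* Draw three independent objects:

- $B$, from the given hard distribution;
- $y$, uniformly from $\{y\in\mathbb R^{d+1}:1\le\|y\|\le2\}$;
- $E$, uniformly from the symmetric matrices of order $d+1$ with $I/2\preceq E\preceq I$.

Let $J\in\mathbb R^{(d+1)\times d}$ be an orthonormal basis of $y^\perp$, measurable in $y$, whose first column is the normalized projection of $b$. Then $J^{\mathsf T}b=\vartheta e_1$, with $\vartheta>0$ almost surely. For a small $\gamma>0$ and a large $H\ge1$, set

$$M:=(1-\gamma)JBJ^{\mathsf T}+\gamma E,\qquad A:=Hyy^{\mathsf T}+M .$$

The eigenvalues of $A-\gamma E$ are $H\|y\|^2$ and those of $(1-\gamma)B$. Adding $\gamma E$ raises each by an amount in $[\gamma/2,\gamma]$. Since $a\le1/2$, it follows that $A\in\mathcal N(d+1,r+1)$.

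Fix a deterministic algorithm with schedule $(1,\mathbf m)$. We may assume that its first query is a unit vector $v$. Let

$$\Pi:=I-\frac{vy^{\mathsf T}}{y^{\mathsf T}v},\qquad A':=Hyy^{\mathsf T}+\Pi^{\mathsf T}M\Pi .$$

The matrix $\Pi$ projects onto $y^\perp$ along $v$, and $A'$ is positive definite.

*Step 1: the laws of $A$ and $A'$ are close.* Put $z:=Mv/(y^{\mathsf T}v)$ and $H':=H+v^{\mathsf T}Mv/(y^{\mathsf T}v)^2$. Completing the square gives $A'=H\tilde y\tilde y^{\mathsf T}+\tilde M$, where

$$\tilde y=\sqrt{H'/H}\,\big(y-z/H'\big),\qquad\tilde M=M-zz^{\mathsf T}/H'.$$

Suppose $H\to\infty$ and $v\to v_0$. The map $(y,M)\mapsto(\tilde y,\tilde M)$ tends to the identity in $C^1$ on compact subsets of $\{y^{\mathsf T}v_0\ne0\}$, which is open and has full measure.

The pair $(y,M)$ has a Lebesgue density, because $y$ and $E$ do. Approximate this density in $L^1$ by a continuous function with compact support in that open set. The change of variables formula then shows that the law of $(\tilde y,\tilde M)$ tends to that of $(y,M)$ in total variation. By compactness of the sphere, the total variation distance between $A$ and $A'$ tends to $0$ uniformly in $v$.

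*Step 2: on $A'$ the first query is free.* Given access to $B$, sample $y$ and $E$ and run the algorithm on $A'$. The first answer $A'v=H(y^{\mathsf T}v)y$ does not involve $B$. Every later product $A'x$ needs one product with $B$. When the algorithm returns $\hat x$, return $J^{\mathsf T}\Pi\hat x/\vartheta$. This is an algorithm with schedule $\mathbf m$ for the system $Bx=e_1$.

*Step 3: accuracy is preserved.* Let $M_0:=J^{\mathsf T}MJ$ and $x':=(A')^{-1}b$. For every $x$,

$$\|x\|_{A'}^2=H(y^{\mathsf T}x)^2+\|J^{\mathsf T}\Pi x\|_{M_0}^2 .$$

Multiplying $A'x'=b$ by $J^{\mathsf T}$ and by $v^{\mathsf T}$ gives, respectively,

$$J^{\mathsf T}\Pi x'=\vartheta M_0^{-1}e_1,\qquad H(y^{\mathsf T}x')^2\le\frac1{H(y^{\mathsf T}v)^2}.$$

The laws of $y^{\mathsf T}v$ and of $\vartheta\|M_0^{-1}e_1\|_{M_0}$ do not depend on $v$ or $H$. So, with probability tending to $1$ uniformly in $v$,

$$\|x'\|_{A'}\le(1+\gamma)\,\vartheta\,\|M_0^{-1}e_1\|_{M_0}.$$

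On this event, relative error at most $\varepsilon'$ for $A'$ implies relative error at most $(1+\gamma)\varepsilon'$ for $M_0$. We also have $(1-\gamma)B\preceq M_0\preceq(1+\gamma\kappa)B$. Hence the relative error for $B$ is at most $\varepsilon$, provided $\gamma$ is small in terms of $\varepsilon,\varepsilon',\kappa$.

Fix such a $\gamma$. The three steps show that the algorithm succeeds on $A$ with probability at most $\delta+o(1)$ as $H\to\infty$, uniformly over algorithms. ∎

*Proof of Theorem 3.1.* Let $m=\ell+1$, $n=t-k+1$, $d'=d-km$ and $C_*=128C_0$. Then $m\le2\ell$, $n\le2t$ and $d'\ge d/2$. So Proposition 4.2 applies in dimension $d'$, with a parameter $L\ge L'$.

Apply Lemma 4.3 a total of $km$ times. The resulting schedule has $km$ single queries followed by $t-k$ loads of width $m$. It is $(\frac16e^{-\Phi(n,L')},\frac13)$-hard in dimension $d$, with at most $n+2+km\le r$ outliers.

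An algorithm with $t$ loads of width $m$ can be run on this schedule by splitting its first $k$ loads into single queries. Averaging over the hard distribution yields a fixed system on which it fails with probability at least $2/3$. ∎

## 5. Upper bound

We cancel the error at the outliers by vector interpolation in the unit disk. The determinant of the interpolant is known exactly, and rotational invariance divides it evenly among the $\ell$ columns. The right-hand side enters only as a small shift of one Gaussian column.

### 5.1. Random Blaschke–Potapov products

Let $k\ge1$ and $N=k\ell$. Fix $w_1,\dots,w_N\in(0,1)$, with no value occurring more than $\ell$ times, and put

$$\beta_j(z):=\frac{w_j-z}{1-w_jz},\qquad\beta:=\prod_{j=1}^N\beta_j .$$

For $G\in\mathbb R^{N\times\ell}$ with rows $\omega_j^{\mathsf T}$, define $\Theta_0:=I$ and

$$u_j:=\frac{\Theta_{j-1}(w_j)^{\mathsf T}\omega_j}{\|\Theta_{j-1}(w_j)^{\mathsf T}\omega_j\|},\qquad\Theta_j(z):=\Theta_{j-1}(z)\big(I-u_ju_j^{\mathsf T}+\beta_j(z)u_ju_j^{\mathsf T}\big).$$

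The matrix $\Theta_{j-1}(w_j)$ depends only on earlier rows. It is nonzero, because at most $\ell-1$ of its factors are singular and each of those has corank one. So $\Theta_G:=\Theta_N$ is defined for almost every $G$.

This classical construction [2, 15] has three properties.

- **(a)** $\Theta_G$ is analytic on the closed disk, real at real points and unitary on the circle. Also $\det\Theta_G=\beta$.
- **(b)** A vector function $h$, analytic on the closed disk, satisfies $\omega_j^{\mathsf T}h(w_j)=0$ for all $j$ if and only if $h=\Theta_Gf$ with $f$ analytic on the closed disk.
- **(c)** $\Theta_{GO}=O^{\mathsf T}\Theta_GO$ for every orthogonal $O$.

Properties (a) and (c) follow factor by factor. For (b), suppose inductively that $h=\Theta_{j-1}f$. The $j$-th condition reads $u_j^{\mathsf T}f(w_j)=0$, which says exactly that the $j$-th factor can be divided out of $f$.

Where $\beta(z)\ne0$, we compare the first row of $\Theta_G$ with the geometric mean of its singular values:

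$$\sigma_G(z):=\|\Theta_G(z)^{\mathsf T}e_1\|\,/\,|\beta(z)|^{1/\ell}.$$

**Proposition 5.1.** *Let $G$ be Gaussian and $G':=G+ye_1^{\mathsf T}$, where $y\in\mathbb R^N$ is fixed and $\|y\|^2\le\ell$. For $|z|<1$,*

$$\mathbb E\,\sigma_{G'}(z)^{-1}\le e\quad\text{if }\beta(z)\ne0,\qquad\quad\mathbb E\,\sigma_{G'}(z)\le\frac{5e^2k}{(\operatorname{Im}z)^2}\quad\text{if }z\notin\mathbb R .$$

*Proof.* If $\ell=1$ then $\sigma_{G'}\equiv1$, so assume $\ell\ge2$.

Let $Z$ be a complex $\ell\times\ell$ matrix with $|\det Z|=1$, and let $u$ be uniform on the real unit sphere. Computing the volume of an ellipsoid in polar coordinates gives

$$\mathbb E\,\|Zu\|^{-\ell}=\det\big(\operatorname{Re}(Z^*Z)\big)^{-1/2}\le1 .$$

The inequality follows from concavity of $\log\det$. By (a), (c) and the rotational invariance of $G$, we obtain

$$\mathbb E\,\sigma_G(z)^{-\ell}\le1,\qquad\mathbb E\,\big(|\beta(z)|^{1/\ell}\,\|\Theta_G(z)^{-1}e_1\|\big)^{-\ell}\le1. \tag{5.1}$$

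For $s\ge1$, the density of $N(\mu,1)$ relative to $N(0,s^2)$ has second moment

$$\frac{s^2}{\sqrt{2s^2-1}}\exp\Big(\frac{\mu^2}{2s^2-1}\Big)\le s\,e^{\mu^2} \tag{5.2}$$

under the latter law. Taking $s=1$ and using Cauchy–Schwarz with (5.1) gives $\mathbb E\,\sigma_{G'}(z)^{-\ell/2}\le e^{\ell/2}$. Jensen's inequality yields the first claim.

For the second claim, define

$$\chi(\zeta):=(\zeta-z)(\zeta-\bar z),\qquad\gamma:=\frac{(\operatorname{Im}z)^2}k,\qquad s_j:=1+\frac\gamma{\chi(w_j)}\in\Big[1,1+\frac1k\Big].$$

Let $\tilde G$ be $G$ with its $(j,1)$ entry multiplied by $s_j$ for each $j$, and call its rows $\tilde\omega_j^{\mathsf T}$. Choose a constant unit vector $f\in\mathbb C^\ell$ such that $\tilde h:=\Theta_{\tilde G}f$ satisfies $|\tilde h_1(z)|=\|\Theta_{\tilde G}(z)^{\mathsf T}e_1\|$. Put

$$h:=\chi\tilde h+\gamma\,\tilde h_1e_1 .$$

Then $\omega_j^{\mathsf T}h(w_j)=\chi(w_j)\,\tilde\omega_j^{\mathsf T}\tilde h(w_j)=0$ for every $j$, and $\|h\|\le5$ on the circle. By (b) and the maximum principle, $\|\Theta_G(z)^{-1}h(z)\|\le5$.

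Since $h(z)=\gamma\tilde h_1(z)e_1$, this says

$$\sigma_{\tilde G}(z)\le\frac{5/\gamma}{|\beta(z)|^{1/\ell}\,\|\Theta_G(z)^{-1}e_1\|}.$$

So $\mathbb E\,\sigma_{\tilde G}(z)^\ell\le(5/\gamma)^\ell$ by (5.1). By (5.2), the density of $G'$ relative to $\tilde G$ has second moment at most $e^{\|y\|^2}\prod_js_j\le e^{2\ell}$. Cauchy–Schwarz gives $\mathbb E\,\sigma_{G'}(z)^{\ell/2}\le(5e^2/\gamma)^{\ell/2}$, and Jensen's inequality finishes the proof. ∎

### 5.2. Proof of Theorem 3.2

By scaling and rotational invariance, assume that $A$ is diagonal and $\lambda_{r+1}=1$. Let $x^*:=A^{-1}b$, normalized so that $\|x^*\|_A=1$. Write $\omega_j^{\mathsf T}$ for the rows of $\Omega$, and set

$$k:=\max\{1,\lceil r/\ell\rceil\},\quad n:=t-k-1,\quad L:=\tfrac12\log(d/\ell),\quad\Phi:=\Phi(n,L),\quad\eta:=e^{-1/t}.$$

By Lemma 2.1(1), it suffices to prove the bound with exponent $\Phi$. Since $\operatorname{err}(\mathsf{bcg}_t)\le1$, we may assume $\Phi\ge4$. In particular $n\ge1$.

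*Step 1: the main polynomial.* Define $\tau\ge1$ by $n\,g(\tau)=L$, and write $v=v_\tau$. By (2.1) and Lemma 2.1(3), $\tau\le e^{L/n}\le t^2$.

Take $P$ from Lemma 2.2(1). It is bounded by $\sqrt2$ on $[a,\tau]$, so the maximum principle applies to $Pv^n$. Together with $|P|\le\sqrt2\,W$, this gives

$$|P|\le\sqrt2\,|v|^{-n}\ \text{ on }\mathbb C,\qquad|P|\le\sqrt{2\ell/d}\;w^{-n}\ \text{ on }[\tau,\infty). \tag{5.3}$$

Since $P(0)\ge e^4/4>\sqrt2\,e^2$, the first bound forces $|v(0)|\le\eta^2$.

*Step 2: a factor for the outliers.* List the eigenvalues above $1$, keeping at most $\ell$ copies of each, together with their rows of $\Omega$. Pad the list to length $N=k\ell$ with new, distinct numbers above $1$ and fresh Gaussian rows. Let $G$ consist of the listed rows.

For every listed number $\lambda_j$, put

$$w_j:=w(\lambda_j),\qquad\nu_j:=\max\{\lambda_j,\tau\},\qquad\phi_j(x):=\frac{1-x/\nu_j}{\beta_j(w(x))}.$$

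Outside $[a,\tau]$, a zero of the numerator or denominator occurs only when $\lambda_j>\tau$, and then the two cancel. Hence $-v\phi_j$ is analytic and zero-free on the disk $|v|<1$, including its center. It is positive at $x=0$, and therefore for all real $v$. Using the roots that are positive for real $v$, define

$$R:=(1-v^2/\eta^2)^2\,(-v)^{-k}\prod_{j=1}^N(-v\phi_j)^{1/\ell}.$$

This function is deterministic, analytic off $[a,\tau]$, and $O(|x|^k)$ at infinity. We need three estimates for it.

First let $x>\tau$, and write $w=w(x)$ and $w'=w(\nu_j)$. Then

$$x-\nu_j=\frac{(1-a)(w'-w)(1-ww')}{4ww'},\qquad\nu_j\ge\frac{1-a}{4w'} .$$

So $|1-x/\nu_j|\le|w'-w|/w$. Moreover $|w'-w|\le|w_j-w|\le|\beta_j(w)|$, because $\nu_j$ equals $\lambda_j$ or lies between $\lambda_j$ and $x$. Thus $|\phi_j(x)|\le1/w$, and

$$|R(x)|\le w(x)^{-k}\qquad\text{if }x>\tau\text{ and }v(x)\le\eta^2. \tag{5.4}$$

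Second, with $w_0:=w(0)<0$,

$$|R(0)|\ge(1-\eta^2)^2\,|\beta(w_0)|^{-1/\ell}\ge c\,t^{-2}\,|\beta(w_0)|^{-1/\ell}. \tag{5.5}$$

Third, let $v(\zeta_\theta)=\eta e^{i\theta}$. The point $\zeta_\theta$ lies within $\tau/t$ of $[a,\tau]$, so $|1-\zeta_\theta/\nu_j|\le1+1/t$. Hence, for $\sin\theta\neq0$,

$$|R(\zeta_\theta)|\le4e\,\sin^2\theta\;|\beta(w(\zeta_\theta))|^{-1/\ell}. \tag{5.6}$$

We also have $|\operatorname{Im}\zeta_\theta|\ge\tau|\sin\theta|/(4t)$ and, by (2.1), $|w(\zeta_\theta)|\ge1/(27\tau)$. The identity $\operatorname{Im}x=\frac{1-a}4(1-|w|^{-2})\operatorname{Im}w$ then gives

$$|\operatorname{Im}w(\zeta_\theta)|\ge\frac{c\,|\sin\theta|}{t\tau}\ge\frac{c\,|\sin\theta|}{t^3}. \tag{5.7}$$

*Step 3: interpolation.* Call an eigenvalue *far* if $|v(\lambda_j)|\le\eta^2$. For each listed far eigenvalue, put

$$y_j:=\sqrt{d/2}\;w_j^{\,t-1}P(\lambda_j)R(\lambda_j)\,x^*_j .$$

Put $y_j:=0$ for all other list entries. Since $t-1=n+k$, (5.3) and (5.4) give $|y_j|\le\sqrt\ell\,|x_j^*|$. Far eigenvalues exceed $1$, so $\|y\|^2\le\ell$.

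Let $G':=G+ye_1^{\mathsf T}$. Let $h:=\Theta_{G'}f$, where $f$ is the real unit vector along $\Theta_{G'}(w_0)^{\mathsf T}e_1$. Then $\|h\|\le1$ on the disk, and

$$|h_1(z)|\le\sigma_{G'}(z)\,|\beta(z)|^{1/\ell},\quad\text{with equality at }z=w_0. \tag{5.8}$$

Define a scalar function and a vector function by

$$F_0(x):=P(x)R(x)\,h_1(w(x)),\qquad F(x):=\sqrt{2/d}\;w(x)^{-(t-1)}h(w(x)).$$

We claim that, for every eigenvalue $\lambda_j>1$,

$$\omega_j^{\mathsf T}F(\lambda_j)=\begin{cases}-F_0(\lambda_j)\,x_j^*&\text{if }\lambda_j\text{ is far},\\0&\text{otherwise.}\end{cases} \tag{5.9}$$

For a listed row, this is the condition $(\omega_j+y_je_1)^{\mathsf T}h(w_j)=0$ from (b). For an unlisted row, the same eigenvalue has $\ell$ listed rows in $G'$, and these are almost surely linearly independent. Then $h(w(\lambda_j))=0$, and both sides vanish.

*Step 4: return to the Krylov space.* Apply Lemma 2.3 to $F_0$ with the interval $[a,\tau]$, and to $F$ with the interval $[a,1]$. Let $p:=[F_0]$ and $q:=[F]$, and define $z\in\mathbb R^d$ by

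$$z_j:=p(\lambda_j)\,x^*_j+\omega_j^{\mathsf T}q(\lambda_j).$$

If $p(0)\ne0$, then $x^*-z/p(0)\in\mathcal K_t(A,[b\ \Omega])$. Hence $\operatorname{err}(\mathsf{bcg}_t)\le\|z\|_A/|p(0)|$.

By (2.1), far eigenvalues satisfy $w(\lambda_j)\le\eta^2$. So (5.9) shows that the two indicator terms of Lemma 2.3 sum to zero in every coordinate of $z$. Only the integrals remain.

Put $M:=\frac1{2\pi}\int_0^{2\pi}|F_0(\zeta_\theta)|\,d\theta$. The integral from $F_0$ contributes at most $CtM$ to $\|z\|_A$. For the integral from $F$, note that $\|F\|\le e\sqrt{2/d}$ where $|w|=\eta$, and that $\sqrt{\lambda_j}\,|w(\lambda_j)|\le1$. Its contribution is therefore at most $Ct\|\Omega\|/\sqrt d$. Recalling that $|v(0)|\le\eta^2$, we obtain

$$\|z\|_A\le Ct\big(M+\|\Omega\|/\sqrt d\big),\qquad|p(0)|\ge|F_0(0)|-CtM. \tag{5.10}$$

*Step 5: probabilities.* Combining (5.3), (5.6), (5.7), (5.8) and Proposition 5.1 gives

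$$\mathbb E\,|F_0(\zeta_\theta)|\le C\sin^2\theta\cdot\frac{k\,t^6}{\sin^2\theta}\le Ct^7 .$$

So $\mathbb EM\le Ct^7$. We also have $\mathbb E\|\Omega\|\le2\sqrt d$ and $\mathbb E\,\sigma_{G'}(w_0)^{-1}\le e$. By (5.5) and (5.8),

$$|F_0(0)|\ge c\,t^{-2}e^\Phi\,\sigma_{G'}(w_0).$$

Apply Markov's inequality three times. With probability at least $1-\delta$, (5.10) becomes

$$\|z\|_A\le Ct^8/\delta,\qquad|p(0)|\ge c\,\delta\,t^{-2}e^\Phi-Ct^8/\delta .$$

If $e^\Phi$ exceeds a large enough constant multiple of $t^{10}\delta^{-2}$, dividing gives the theorem. Otherwise the theorem follows from $\operatorname{err}(\mathsf{bcg}_t)\le1$. ∎

## 6. Discussion and comparison with past work

Block-CG and its first deflated convergence bound are due to O'Leary [14]. For single-vector CG, it is classical that one extra iteration per large outlier suffices [1]. The closest earlier work is [7], which suggests analyzing the randomized method without passing through low-rank approximation. Theorem 3.2 does this. It removes the gap $\Delta$ from (1.2) and attains the optimal rate and burn-in.

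The bound (1.2) retains two advantages. It holds for all shifts $A+\mu I$, $\mu\ge0$, simultaneously, whereas we treat one system. Its prefactor is also constant, which can make it stronger when $t$ is at most of order $\sqrt\kappa\log\kappa$.

The gap in (1.2) comes from the conditioning of random block Krylov matrices [6]. Kressner and Shao [13] found the sharp gap exponent for approximating an invariant subspace, using moments of Krylov determinants. Some gap dependence is unavoidable for that problem. Our argument never needs to recover the outlying eigenspace.

Lower bounds for randomized linear solvers were proved by Braverman et al. [4] and sharpened by Dereziński, Epperly and Meyer [10]. The latter obtain $\frac{1-o(1)}4\sqrt\kappa\log(1/\varepsilon)$ products for positive definite systems. For general systems with $r$ outlying singular values they obtain $\Omega(r+\kappa\log(1/\varepsilon))$. These bounds count individual products and contain no delay that grows with the dimension.

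Shamir [16] gave a short proof of the $\kappa\log(1/\varepsilon)$ bound by combining Krylov simulation [8] with a finitely supported dual certificate. Proposition 4.2 follows that plan. The difference is that only the bulk can have high multiplicity here, which leads to the weight $W$. Dimension-dependent lower bounds are known for eigenvector computation [17], and Kacham and Woodruff [12] obtain $\log d/\log\log d$ rounds for low-rank recovery. Corollary 3.5 establishes this scale for linear systems, with its leading constant.

Potential theory has long been used to study Krylov methods [3, 11]. Green's functions and Faber polynomials were recently applied to query complexity in [5]. The polynomial in Lemma 2.2(1) comes from the Bernstein–Szegő construction [18, §2.6].

## 7. Outlook

For the wide blocks of Corollary 3.3, augmented block-CG has the best possible worst-case error up to polynomial factors in $t$. For a fixed small block size, the hidden outliers consume a noticeable part of the budget $r$, and we do not know the optimal exponent. It would also be useful to replace $t^{10}$ by a constant, and to make Theorem 3.2 uniform along a regularization path.

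## Appendix A. Omitted proofs

We use the Poisson formula for the upper half-plane in the form

$$\log|i\sqrt a-z|\le\mathbb E\log|\sqrt a\,\xi-z|,\qquad\text{with equality if }\operatorname{Im}z\le0. \tag{A.1}$$

The substitution $x=a+u^2$ sends $u=i\sqrt a$ to $0$ and $u=\sqrt a\,\xi$ to $X$.

### A.1. Proof of Lemma 2.1

By (2.1), for $y\ge0$ we have $g(X)>y$ exactly when $|\xi|>\sqrt{\kappa-1}\cosh(y/2)$. This event has probability

$$Q(y):=\frac2\pi\arctan\Big(\frac1{\sqrt{\kappa-1}\cosh(y/2)}\Big).$$

Integrating the tail gives the formula for $\Phi$. Note that $Q(0)=\frac2\pi\arcsin\kappa^{-1/2}\le\kappa^{-1/2}$.

By (A.1), $\mathbb E\log|X-x|=\log x$ for $x\ge a$. Up to an additive constant, $g$ is the logarithmic potential of the arcsine law on $[a,1]$. Hence $\mathbb E\,g(X)=g(0)=\log(1/\rho)<2$. This proves (1).

Since $Q(0)=2c_\kappa\log(1/\rho)$, the difference in (2) equals $n\int_0^{L/n}(Q(0)-Q(y))\,dy$. Now use $0\le Q(0)-Q(y)\le y^2/8$.

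For (3), use $\frac\pi4u\le\arctan u\le u$ on $[0,1]$ and $e^{-y/2}\le1/\cosh(y/2)\le2e^{-y/2}$. ∎

### A.2. Proof of Lemma 2.2

(1) The polynomial $S(u):=1+e^{-2L}T_n(a+u^2)^2$ is even and has degree $4n$. For real $u$ and $x=a+u^2$, it satisfies

$$W(x)/2\le\sqrt{S(u)}\le\sqrt2\,W(x).$$

Let $u_1,\dots,u_{2n}$ be its zeros in the lower half-plane, and put $E(u):=\sqrt{S(0)}\prod_j(1-u/u_j)$. The symmetries of the zeros give $S(u)=E(u)E(-u)$ and $E(-u)=\overline{E(\bar u)}$. Therefore

$$P(a+u^2):=\tfrac12\big(E(u)+E(-u)\big)$$

defines a real polynomial of degree at most $n$. For real $u$, it satisfies $|P(a+u^2)|\le|E(u)|=\sqrt{S(u)}$.

The function $E$ is real on the imaginary axis, positive at $0$, and zero-free in the upper half-plane. So $E(i\sqrt a)>0$. Since $S(i\sqrt a)>0$, also $E(-i\sqrt a)>0$. By (A.1),

$$2P(0)\ge E(i\sqrt a)=\exp\big(\mathbb E\log|E(\sqrt a\,\xi)|\big)\ge\tfrac12\exp\big(\mathbb E\log W(X)\big)=\tfrac12e^{\Phi(n,L)} .$$

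(2) On real polynomials of degree at most $n$, let $\|p\|_R:=\sup_{a\le x\le R}|p(x)|/W(x)$. This is finite even for $R=\infty$. Applying (A.1) to the linear factors of $p(a+u^2)$ gives $|p(0)|\le e^{\Phi(n,L)}\|p\|_\infty$.

By Dini's theorem on the unit sphere of this finite-dimensional space, some finite $R$ satisfies $\|p\|_\infty\le2\|p\|_R$ for all $p$. Thus $p\mapsto p(0)/(2e^{\Phi(n,L)})$ lies in the dual unit ball of $\|\cdot\|_R$. That ball is the convex hull of the functionals $p\mapsto\pm p(x)/W(x)$ with $x\in[a,R]$. Carathéodory's theorem in dimension $n+1$ gives the representation. ∎

### A.3. Proof of Lemma 2.3

Expand $F=\sum_{j>-t}F_jv^j$, where

$$F_j=\frac1{2\pi}\int_0^{2\pi}F(\zeta_\theta)(\eta e^{i\theta})^{-j}\,d\theta$$

is real. Define $[F]:=F_0+\sum_{j=1}^{t-1}F_{-j}(v^j+v^{-j})$, which is a polynomial in $x$ of degree at most $t-1$.

If $|v|>\eta^2$, inserting the formula for $F_j$ gives a kernel bounded by $1+2\sum_{j=1}^{t-1}\eta^{-j}\le2et\le2e^3t|v|$.

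If $|v|\le\eta^2$, then $[F]-F=\sum_{j=1}^{t-1}F_{-j}v^j-\sum_{j\ge1}F_jv^j$. The kernel is now bounded by $2\sum_{j\ge1}(|v|/\eta)^j\le4et|v|$. ∎
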